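# TERMINATION AND LOSS OF SUPERLINEAR CONVERGENCE OF THE BFGS METHOD ON DEGENERATE CONVEX QUADRATIC SPLINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A strictly convex quadratic program with simple bounds is equivalent to the unconstrained minimization of a strictly convex quadratic spline. We study the BFGS method on this spline without restarts and without assuming nondegeneracy.

With exact line searches, the number of iterations in $n$ variables is at most $n$ plus twice the number of times a constraint changes status. At a degenerate solution these changes can continue forever. For the problem $\min\{\frac12\|x\|^2 : x\ge0\}$, with the identity as initial matrix, every starting point with components of both signs gives linear and not superlinear convergence. For problems with exactly one degenerate constraint, all runs with exact line searches terminate if and only if $n\le2$.

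With unit steps satisfying the Wolfe conditions, a single degenerate constraint already destroys superlinear convergence from suitable starting points, provided $n\ge 2$ and the jump in the Hessian is sufficiently small.

## 1. INTRODUCTION

### Background

The BFGS method has two classical virtues. With exact line searches it terminates on a strictly convex quadratic, and it converges superlinearly on sufficiently smooth, strongly convex functions [12]. A quadratic spline is a continuously differentiable function made of quadratics on finitely many polyhedra. It is natural to ask how much of this behavior survives for splines.

Li and Swetits [7, 8] reformulated strictly convex quadratic programs as spline minimization problems and solved them by Newton's method. Li [6] used conjugate gradients. Thomas [16] used the BFGS method, restarted at every change of polyhedron. He proved linear convergence, and finite termination for nondegenerate problems. He asked for an analysis without restarts, and for a study of the alternation between regions seen in his computations.

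Linear convergence without restarts follows from a theorem of Byrd and Nocedal [1], recalled in Section 3. The harder question concerns a degenerate solution, where the Hessian of the spline is discontinuous. The same question arises for quadratic penalties, augmented Lagrangians and forward-backward envelopes. The available superlinear convergence theorems for the standard updates assume that the gradient is differentiable at the solution [3, 4, 15]. Ouyang and Milzarek [11] note that this essentially requires strict complementarity, and they avoid it by updating only the smooth part of the Hessian.

The negative results closest to ours concern other classes of functions. Dai [2] and Mascarenhas [10] treat nonconvex functions. The papers [17, 18], which follow Lewis and Overton [5], treat nonsmooth functions. Liu, Li and Wen [9] construct smooth examples of Q-order one, but these runs are still superlinear. Our functions are strongly convex with piecewise linear gradients, and their condition numbers can be arbitrarily close to one.

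### Degenerate Quadratic Programs

Let $A\in\mathbf R^{n\times n}$ be symmetric positive definite, and let $-\infty\le\ell_i<u_i\le\infty$. Consider

$$\min\{\tfrac12x^TAx-b^Tx : \ell\le x\le u\}.\tag{1.1}$$

All norms are Euclidean. Fix $0<\alpha<1/\|A\|$, and put $E=I-\alpha A$ and $h=\alpha b$. By [6, 8], the solution $x^*$ of (1.1) is the minimizer of the strongly convex spline

$$\Phi(x)=\tfrac12x^T(E-E^2)x-x^TEh+\tfrac12\|(\ell-Ex-h)_+\|^2+\tfrac12\|(Ex+h-u)_+\|^2.\tag{1.2}$$

Its gradient is $Ex-E(Ex+h)_\ell^u$, where $(\cdot)_\ell^u$ denotes projection onto the box. The *status* of constraint $i$ at $x$ is $-1$, $0$ or $1$ according as $(Ex+h)_i$ is at most $\ell_i$, strictly between the bounds, or at least $u_i$.

Constraint $i$ is *degenerate* if $x_i^*\in\{\ell_i,u_i\}$ and $(Ax^*-b)_i=0$. Equivalently, $(Ex^*+h)_i\in\{\ell_i,u_i\}$. Every other constraint has constant status near $x^*$.

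Suppose exactly one constraint is degenerate. Near $x^*$, the spline is then a quadratic with Hessian $Q\succ0$ plus one term $\frac12(v^T(x-x^*))_+^2$, where $v\neq0$. In the variable $Q^{1/2}(x-x^*)$ it becomes, up to an additive constant,

$$f(x)=\tfrac12\|x\|^2+\tfrac c2(a^Tx)_+^2,\qquad \|a\|=1.\tag{1.3}$$

We call $c=v^TQ^{-1}v>0$ the *jump*.

### Example

The simplest degenerate problem is

$$\min\{\tfrac12\|x\|^2 : x\ge0\}.\tag{1.4}$$

For $0<\alpha<1$ its spline is a positive multiple of

$$F(x)=\tfrac12\|x_+\|^2+\tfrac1{2\alpha}\|(-x)_+\|^2.\tag{1.5}$$

Take $n=2$ and $\alpha=\frac12$. With exact line searches and initial matrix $I$, BFGS produces

$$(4,-2),\quad(1,1),\quad\tfrac1{59}(-6,20),\quad\tfrac1{3281}(213,117),\ \dots$$

The iterates return to the positive quadrant at every second step and leave it through alternate sides. We shall see that this never ends.

### Summary of Results

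The first three results assume exact line searches.

1. A run of $K$ steps with $N$ status changes satisfies $K\le n+2N$ (Theorem 3.3). For the restarted method, quadratic termination gives only $n(N+1)$.
2. On (1.4), with initial matrix $I$, convergence is linear and not even R-superlinear from every point with components of both signs (Theorem 3.7). This holds for every $\alpha$ and $n\ge2$, and for the other standard secant and conjugate gradient methods described in Section 2. For $n=2$ it persists, on an open set of starting points, under perturbation of $A$.
3. If exactly one constraint is degenerate, every run terminates when $n\le2$. When $n\ge3$, every such problem has a run that alternates forever between two polyhedra (Theorem 3.11).

The last result concerns unit steps.

4. If $n\ge2$, exactly one constraint is degenerate, and the jump is small enough, then some run with unit Wolfe steps converges linearly and not superlinearly (Theorem 3.13).

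## 2. ALGORITHM

Let $g_k$ be the gradient at $x_k$, and put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Given $x_0$ and a symmetric $B_0\succ0$, the BFGS method stops if $g_k=0$. Otherwise it sets

$$x_{k+1}=x_k-\lambda_kB_k^{-1}g_k,\qquad B_{k+1}=B_k+\frac{y_ky_k^T}{y_k^Ts_k}-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}.\tag{2.1}$$

The method is invariant under affine changes of variable when $B_0$ is transformed accordingly. The matrices $H_k=B_k^{-1}$ are positive definite and satisfy $H_{k+1}y_k=s_k$. The bilinear forms of $H_{k+1}$ and $H_k$ agree on $s_k^\perp$.

With exact line searches,

$$g_{k+1}^Ts_k=0,\qquad y_k^Ts_{k+1}=0.\tag{2.2}$$

More generally, a *conjugate direction method* will mean any method that minimizes exactly along lines, first in the direction $g_0$, and thereafter in a nonzero direction of $\operatorname{span}\{g_0,\dots,g_k\}$ orthogonal to $y_{k-1}$. With scalar initial matrices, this includes BFGS, DFP, every member of the Broyden family that remains defined and nonsingular, their self-scaled versions, and limited memory BFGS. It also includes the Hestenes–Stiefel and Polak–Ribière methods.

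In practice one tries $\lambda_k=1$ first. For fixed $0<c_1<\frac12$ and $c_1<c_2<1$, this step is accepted if it satisfies the strong Wolfe conditions

$$\Phi(x_{k+1})\le\Phi(x_k)+c_1g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|.\tag{2.3}$$

Line searches are exact until the last part of Section 3.

## 3. CONVERGENCE

We begin with a known result.

**THEOREM 3.1** (Byrd and Nocedal [1, Theorem 2.1]). *Let $B_0\succ0$ be updated as in (2.1). Suppose $y_k^Ts_k\ge m\|s_k\|^2$ and $\|y_k\|^2\le My_k^Ts_k$ for fixed $m,M>0$. Then there is $\beta>0$ such that, for every $K$, at least half of the indices $k<K$ satisfy $s_k^TB_ks_k\ge\beta\|s_k\|\|B_ks_k\|$.*

The hypotheses hold for $\Phi$, which is strongly convex with a Lipschitz gradient. At each of the indices provided, an exact search reduces $\Phi-\Phi(x^*)$ by a fixed factor. Hence every run converges to $x^*$ at least R-linearly.

### Counting the Iterations

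The following dimension count extends quadratic termination.

**LEMMA 3.2.** *Suppose BFGS performs $K$ steps, and let $Q_0,\dots,Q_{K-1}$ be any symmetric matrices with $Q_ks_k=y_k$. Then*

$$K\le n+\sum_{k=1}^{K-1}\operatorname{rank}(Q_k-Q_{k-1}).$$

*Proof.* Define $V_0=\mathbf R^n$ and

$$V_{k+1}=(V_k\cap s_k^\perp)+\operatorname{range}(Q_{k+1}-Q_k).$$

We show by induction that $V_k$ contains $g_k$ and the range of $B_k-Q_k$. Since $B_ks_k$ is a multiple of $g_k$, the hypothesis gives

$$y_k=B_ks_k-(B_k-Q_k)s_k\in V_k.$$

Therefore $V_k$ contains $g_{k+1}$ and, by (2.1), the range of $B_{k+1}-Q_k$. This symmetric matrix annihilates $s_k$, so its range is orthogonal to $s_k$. So is $g_{k+1}$, and the induction follows.

Because $g_k\in V_k$ and $g_k^Ts_k\ne0$, intersection with $s_k^\perp$ lowers the dimension by one. Finally $\dim V_{K-1}\ge1$, since $g_{K-1}\ne0$. ∎

**THEOREM 3.3.** *Suppose BFGS with exact line searches performs $K$ steps on (1.2), from any $x_0$ and $B_0\succ0$. Let $N$ count the pairs $(i,k)$, $k<K$, for which constraint $i$ has different status at $x_k$ and $x_{k+1}$. Then*

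$$K\le n+2N.$$

*In particular, every run terminates if no constraint is degenerate.*

*Proof.* We have $y_k=(E-ED_kE)s_k$, where the diagonal matrix $D_k$ holds the difference quotients of the projection onto the box. If constraint $i$ keeps its status in step $k$, we may take $(D_k)_{ii}=1$ for status $0$ and $(D_k)_{ii}=0$ otherwise. Thus $(D_k-D_{k-1})_{ii}=0$ unless that constraint changes status in step $k-1$ or step $k$. Apply Lemma 3.2 with $Q_k=E-ED_kE$.

In the nondegenerate case all statuses are constant near $x^*$. Since the run converges, $N$ is bounded. ∎

### The Simplest Degenerate Problem

In two variables, (2.2) determines each search line without reference to $B_k$. Powell used this observation in [13, 14]. We need it in the following form.

**LEMMA 3.4.** *Consider a differentiable, strongly convex function on $\mathbf R^2$ with minimizer $0$. Suppose the searches are exact, $g_{k+1}\ne0$, $s_k\neq 0$, and the next search direction is orthogonal to $y_k$. Put*

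$$\omega_k=g_k^Tx_{k+1}-g_{k+1}^Tx_k.$$

*Then $y_k^Tx_{k+2}=-\omega_k$. If $\omega_k=0$, then $x_{k+2}=0$. Otherwise $g_{k+2}$ is a positive multiple of $\omega_k(g_k-g_{k+1})$.*

*Proof.* By (2.2), $y_k^Tx_{k+2}=y_k^Tx_{k+1}=-\omega_k$. Both $g_{k+2}$ and $y_k\ne0$ are orthogonal to the search direction, so $g_{k+2}=-ty_k$ for some $t$. Hence $g_{k+2}^Tx_{k+2}=t\omega_k$. The left side is positive unless $x_{k+2}=0$. ∎

We apply this to $F$ on $\mathbf R^2$. Put $\kappa=1-\alpha$. Call a point *positive* if both components are positive, and *mixed* if they have strictly opposite signs.

Suppose a positive iterate is followed by a mixed one. After interchanging coordinates if necessary, their gradients are $(v,w)$ and $(p,-q)$ with $v,w,p,q>0$. Their *state* is

$$(\beta,m)=(w/v,\ q/p).$$

The exact search gives

$$pv-qw=p^2+\alpha q^2.\tag{3.1}$$

Hence the state lies in $U=\{\beta,m>0,\ m\beta<1\}$. It determines the pair up to scale and interchange.

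**LEMMA 3.5.** *For a conjugate direction method on $F$, once a positive and a mixed iterate occur consecutively, in either order, the two types alternate forever. Successive states satisfy*

$$\beta'=\frac{m(\beta+\alpha m)}{\beta+m-\kappa m^2\beta},\qquad m'=\frac{1+\alpha m\beta'}{\kappa m+\beta'+m\beta'^2},\tag{3.2}$$

*and*

$$\alpha<\beta'/m<1,\qquad\alpha<m'\beta'<1.\tag{3.3}$$

*Proof.* First let $g_k=(v,w)$ and $g_{k+1}=(p,-q)$. Then $\omega_k=\kappa qw>0$, and (3.1) gives $v-p=m(w+\alpha q)>0$. By Lemma 3.4, the next gradient $(v',w')$ is a positive multiple of $(v-p,w+q)$. The next iterate is therefore positive, and

$$\beta':=\frac{v'}{w'}=m\,\frac{w+\alpha q}{w+q}.$$

Substituting $p/v=(1-m\beta)/(1+\alpha m^2)$ gives the first formula in (3.2).

Next let $g_k=(p,-q)$ and $g_{k+1}=(v',w')$. The exact search gives

$$v'(p-v')=w'(w'+\alpha q),$$

so $p>v'$. Here $\omega_k=-\kappa qw'<0$. The next gradient is thus a positive multiple of $(-(p-v'),\,w'+q)$, which is mixed with the coordinates interchanged. The new state is $(\beta',m')$, where

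$$m'=\frac{p-v'}{w'+q},\qquad m'\beta'=\frac{w'+\alpha q}{w'+q}.\tag{3.4}$$

Substituting $p/w'=(1+\beta'^2)/(\beta'-\alpha m)$ gives the second formula in (3.2). The displayed ratios give (3.3). ∎

The run could still be superlinear if its directions approached the coordinate axes. We show that the axes repel them.

**LEMMA 3.6.** *There is a compact set $C\subset U$, depending only on $\alpha$, such that $(\beta_j,m_j)\in C$ for all large $j$. This holds uniformly for initial states in any compact subset of $U$.*

*Proof.* All constants depend only on $\alpha$. By (3.3),

$$\alpha<m_jm_{j+1}<1/\alpha,\qquad m_{j+2}>\alpha^2m_j.\tag{3.5}$$

Let $j\ge1$, and suppose $m=m_j$ is small. Then $P=m_{j-1}\beta_j$ has order $m^{-2}$, and (3.2) gives

$$m\beta_j=\frac{1+\alpha P}{1+P+\kappa m_{j-1}/\beta_j}=\alpha+O(m^2).$$

Four successive substitutions in (3.2) now give, each with error $O(m^5)$,

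$$\beta_{j+1}=m-\frac{\kappa^2}{\alpha}m^3,\qquad \frac1{m_{j+1}}=(1+\kappa)m-\frac{\kappa^3}{\alpha}m^3,$$

$$\frac1{\beta_{j+2}}=\frac m\alpha-\frac{(1+\kappa)\kappa^2}{\alpha^2}m^3,\qquad m_{j+2}=m+\frac{\kappa^4}{\alpha^2}m^3.$$

Consequently there is $\bar m>0$ such that $m_j\le\bar m$ implies

$$m_{j+2}\ge m_j+\frac{\kappa^4}{2\alpha^2}m_j^3.$$

The even and odd subsequences each exceed $\bar m$ after a number of steps that is bounded uniformly on compact sets of initial states. By (3.5), neither falls below $\alpha^2\bar m$ afterward.

Now (3.3) and (3.5) bound $m_j$ and $\beta_j$ above and away from zero. In (3.4) we have $q/w'>m\beta'$, because $p>v'$. Hence $m_j\beta_j$ is also bounded away from one. ∎

**THEOREM 3.7.** *For each $\alpha\in(0,1)$ there is $\rho(\alpha)>0$ with the following property. Let $n\ge2$, and let $x_0$ have both a positive and a negative component. Then every conjugate direction method applied to the spline of (1.4) fails to terminate, and*

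$$\liminf_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|}\ge\rho(\alpha).$$

*In particular, BFGS with exact line searches and $B_0=I$ converges R-linearly but not R-superlinearly.*

*Proof.* Normalize $(x_0)_+$ and $(-x_0)_+$. The resulting vectors are nonnegative and have disjoint supports. Their span is mapped into itself by $\nabla F$, and in these coordinates $F$ is the function (1.5) on $\mathbf R^2$. The run stays in this plane, so we may take $n=2$.

Write $x_0=(p,-\alpha q)$ and $g_0=(p,-q)$. The norm of $x_0-tg_0$ is least at

$$t=\frac{p^2+\alpha q^2}{p^2+q^2}\in(\alpha,1).$$

That point is positive, so it also minimizes $F$ on the line. Lemmas 3.5 and 3.6 therefore apply.

For large $k$, both components of $x_k$ are comparable to $\|x_k\|$ in magnitude. The formulas for $\omega_k$ in Lemma 3.5 then give $|\omega_k|\ge C_1\|x_k\|\|x_{k+1}\|$. Since $F$ decreases, $\|y_k\|\le C_2\|x_k\|$. Both constants are positive and depend only on $\alpha$. Lemma 3.4 yields

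$$\|x_{k+2}\|\ge\frac{|\omega_k|}{\|y_k\|}\ge\frac{C_1}{C_2}\|x_{k+1}\|.\qquad∎$$

A standard Gaussian starting point satisfies the hypothesis with probability $1-2^{1-n}$. In two variables the effect does not depend on the symmetry of the example.

**COROLLARY 3.8.** *Let $n=2$, take the bounds $x\ge0$, fix $\alpha\in(0,1)$, and use BFGS with exact line searches and $B_0=I$.*

*(a) For $b=0$ and all symmetric $A$ sufficiently close to $I$, there is a nonempty open set of starting points for which $\inf_k\|x_{k+1}\|/\|x_k\|>0$.*

*(b) For $A=I$, the number of iterations is unbounded over nondegenerate problems.*

*Proof.* For $b=0$ the spline is homogeneous. Two steps therefore define a map $T_A$ on pairs of directions of consecutive iterates. This map is continuous in the pair and in $A$, as long as no iterate vanishes. For $A=I$, identify the positive–mixed pairs with two copies of $U$.

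Choose a compact neighborhood $C'\subset U$ of $C$ whose interior contains the first state of some run from Theorem 3.7. Lemma 3.6 gives $J$ with $T_I^J(C')\subset C\subset\operatorname{int}C'$. Thus $T_A^J(C')\subset C'$ for $A$ near $I$. By compactness, the norm ratios during these $2J$ steps have a positive lower bound. Nearby starting points also enter $C'$, which proves (a).

For (b), take $b>0$, so that $x^*=b$ is nondegenerate. As $b\to0$, any fixed number of iterates and gradients tend to those of a nonterminating run. ∎

### One Degenerate Constraint

In three variables we need one further piece of information from the matrix.

**LEMMA 3.9.** *Let $n=3$, let $\nu\ne0$ be orthogonal to $s_{k-1}$ and $s_k$, and put $\gamma=\nu^TH_k\nu$. Write $g_{k+1}=Py_{k-1}+R\nu$. Suppose $g_{k+1}^Ts_{k-1}\ne0$, and set*

$$\theta=\frac{\gamma R}{g_{k+1}^Ts_{k-1}},\qquad\nu'=\nu-\theta y_{k-1}.$$

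*Then the next search line is*

$$\{p:\ \nu'^Tp=\nu'^Tx_k,\ \ y_k^Tp=y_k^Tx_{k+1}\},$$

*and $\nu'^TH_{k+1}\nu'=\gamma+\theta^2y_{k-1}^Ts_{k-1}$.*

*Proof.* The vectors $y_{k-1}$ and $\nu$ form a basis of $s_k^\perp$. They are $H_k$-orthogonal because $H_ky_{k-1}=s_{k-1}$. The forms $H_{k+1}$ and $H_k$ agree on this plane, which gives the last formula. It also gives

$$\nu'^TH_{k+1}g_{k+1}=\gamma R-\theta s_{k-1}^Tg_{k+1}=0.$$

Thus $\nu'$ is orthogonal to $s_k$ and $s_{k+1}$. The second equation of the line is (2.2). The two equations are independent since $y_k^Ts_k>0$. ∎

Consider (1.3) on $\mathbf R^3$, with $c>0$ fixed. To three consecutive iterates $z,x,z'$ attach the numbers

$$\varepsilon=\frac{a^Tz}{\|z\|},\qquad t=\frac{a^Tz'}{\varepsilon\|z'\|},\qquad\sigma=-\frac{a^Tx}{\|x\|},\qquad\gamma=\nu^TH\nu.$$

Here $H$ is the inverse matrix at $x$, and $\nu$ is a unit normal to the two steps. Define

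$$L(t,\sigma,\gamma)=\frac{(1-\gamma)\{1+t+c\sigma^2(2+t)\}-\gamma c(1-\sigma^2)(1+t)}{c\sigma t\sqrt{1-\sigma^2}}.$$

Let $\sigma_*=1/\sqrt2$, and define $\gamma_*\in(0,1)$ by $\gamma_*/(1-\gamma_*)=2/c+5/3$. At $(\sigma_*,\gamma_*)$ the numerator of $L$ is $(1-\gamma_*)c(1-2t)/6$.

We can therefore fix an interval $J=[t_-,t_+]\subset[\frac14,\frac34]$ and a small compact neighborhood $W$ of $(\sigma_*,\gamma_*)$ such that

$$|L|<\tfrac14\ \text{ on }J\times W,\qquad L(t_-,\cdot)>0>L(t_+,\cdot)\ \text{ on }W.$$

Call the triple a *stage* if $\varepsilon>0$, $t\in J$, $(\sigma,\gamma)\in W$, and

$$z^Tz'\le-\tfrac12\|z\|\|z'\|,\qquad\left|\frac{\|x\|}{\|z\|}-c\sigma\varepsilon\right|\le\varepsilon^{3/2}.\tag{3.6}$$

**LEMMA 3.10.** *Suppose $z,x,z'$ is a stage with $\varepsilon$ sufficiently small. Then the next two iterates $x',z''$ are nonzero. Let $t',\sigma',\gamma'$ be the parameters of $z',x',z''$.*

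*(a) If $t=t_-$, then $t'>1$. If $t=t_+$, then $t'<0$.*

*(b) If $t'\in J$, then the new triple satisfies (3.6) with $\varepsilon'=t\varepsilon$, and $|\sigma'-\sigma|+|\gamma'-\gamma|=O(\varepsilon)$.*

*All estimates are uniform over stages.*

*Proof.* Scale so that $\|z\|=1$. Write $x=\rho e$ and $z'=\|z'\|\zeta$, with $e$ and $\zeta$ unit vectors. Number the steps from $z$, so that

$$y_0=x-z-c\varepsilon a=-z+O(\varepsilon).$$

*The given triple.* The relations (2.2) read

$$e^Tz=\rho,\qquad\|z'\|\,y_0^T\zeta=c\sigma\varepsilon\rho,\qquad e^T\zeta=c\sigma t\varepsilon+\frac{\|z'\|}{\rho}(1+ct^2\varepsilon^2).\tag{3.7}$$

By (3.6), $\|z'\|/\rho=O(\varepsilon)$. Thus $z$ and $\zeta$ both have inner products $O(\varepsilon)$ with $a$ and $e$. Since $z^T\zeta\le-\frac12$, this forces $\zeta=-z+O(\varepsilon)$. It follows that $e^T\zeta=c\sigma(1+t)\varepsilon+O(\varepsilon^2)$.

Since $\nu^Tz=\nu^Tx=\nu^Tz'=O(\varepsilon^2)$, the frame $e,z,\nu$ is orthonormal up to $O(\varepsilon)$. Orient $\nu$ so that

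$$a=-\sigma e+w\nu+O(\varepsilon),\qquad w=\sqrt{1-\sigma^2}.$$

Taking the inner product with $\zeta+z$ gives

$$w\,\nu^T\zeta=\{1+t+c\sigma^2(2+t)\}\varepsilon+O(\varepsilon^{3/2}).\tag{3.8}$$

*The iterate $x'$.* Apply Lemma 3.9 to the gradient $\|z'\|(\zeta+ct\varepsilon a)$ at $z'$. Both $P$ and the inner product of this gradient with $s_0$ equal $\|z'\|(1+O(\varepsilon))$. Also $\nu^Ty_0=-cw\varepsilon+O(\varepsilon^2)$. Hence

$$\theta=\gamma\{\nu^T\zeta+cw(1+t)\varepsilon\}+O(\varepsilon^2),\qquad\nu'=\nu+O(\varepsilon).$$

Put $\eta=c\sigma t\varepsilon\|z'\|$, and define $\tau$ by $\nu'^Tz'=\eta\tau$. Since $\nu'^Tz'=\|z'\|(\nu^T\zeta-\theta y_0^T\zeta)$, equation (3.8) gives

$$\tau=L(t,\sigma,\gamma)+O(\sqrt\varepsilon).\tag{3.9}$$

Furthermore, $y_1=-\rho(e+O(\varepsilon))$ and $y_1^Tz'=c(a^Tz')(a^Tx)=-\rho\eta$. The point of the search line nearest the origin is therefore

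$$x'=\eta(e+\tau\nu+O(\varepsilon)).\tag{3.10}$$

It satisfies $a^Tx'<0$, so it is indeed the minimizer of $f$ on that line.

*The iterate $z''$.* Put $\Delta=\varepsilon|\tau|+\varepsilon^2$, and apply Lemma 3.9 again, now with the normal $\nu'$. In the decomposition $x'=Py_1+R\nu'$ we have $P=O(\eta/\rho)$ and

$$\nu'^Ty_1=c(a^Tz')(a^T\nu')=O(\varepsilon^2\rho).$$

Hence $R=\eta(\tau+O(\Delta))$. Since $x'^Ts_1=-\rho\eta(1+O(\varepsilon))$, the new value of $\theta$ is $-(\gamma\tau+O(\Delta))/\rho$. The new normal satisfies

$$\nu''=\nu-\gamma\tau e+O(\varepsilon).$$

Put $M=y_2/\|z'\|=-\zeta+O(\varepsilon)$. Using $y_2^Tx'=-c(a^Tz')(a^Tx')$, we obtain the equations of the search line:

$$\nu''^Tp=\eta\{(1-\gamma)\tau+O(\Delta)\},\qquad M^Tp=\eta\{c\sigma t\varepsilon+O(\Delta)\}.$$

Both $M^T\nu''$ and $M^Ta$ are $O(\varepsilon)$. The point $p_0$ of this line nearest the origin thus satisfies

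$$\frac{p_0}\eta=(1-\gamma)\tau\frac{\nu''}{\|\nu''\|^2}+c\sigma t\varepsilon M+O(\Delta),$$

$$\frac{a^Tp_0}\eta=(1-\gamma)\tau\,\frac{w+\gamma\tau\sigma}{1+\gamma^2\tau^2}+O(\Delta).\tag{3.11}$$

The fraction in (3.11) is positive and bounded away from zero. If $d$ is a unit direction of the line, its minimizer satisfies

$$z''=p_0-c(a^Tz'')_+(a^Td)d.$$

So $a^Tz''$ equals $a^Tp_0$ times a factor in $[1/(1+c),1]$, and $z''=p_0+O(|a^Tp_0|)$. Moreover $z''\ne0$, because $y_2^Tz''=y_2^Tx'>0$.

*Conclusion.* We have $\|z''\|=O(\eta(|\tau|+\varepsilon))$. If $|t'|\le1$, then $|a^Tz''|\le\varepsilon\|z''\|$. Equation (3.11) then gives $\tau=O(\Delta)$, that is, $\tau=O(\varepsilon^2)$.

At $t=t_\pm$ this contradicts (3.9). There $|t'|>1$, and $t'$ has the sign of $L$ by (3.11). This proves (a).

If $t'\in J$, then $\tau=O(\varepsilon^2)$ gives

$$x'=\eta(e+O(\varepsilon)),\qquad z''=-\eta c\sigma t\varepsilon(\zeta+O(\varepsilon)).$$

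These imply $\sigma'=\sigma+O(\varepsilon)$ and both conditions (3.6), the second with error $O(\varepsilon^2)$. The last formula of Lemma 3.9, used twice, gives $\gamma'=\gamma+O(\varepsilon)$. ∎

**THEOREM 3.11.** *Suppose (1.1) has exactly one degenerate constraint, and apply BFGS with exact line searches to its spline.*

*(a) If $n\le2$, the method terminates for every $x_0$ and $B_0\succ0$.*

*(b) If $n\ge3$, there are $B_0\succ0$ and points $x_0$ arbitrarily near $x^*$ for which the degenerate constraint changes status at every step. These runs do not terminate.*

*Proof.* (a) The case $n=1$ is immediate. For $n=2$, an infinite run eventually stays where (1.3) holds. With $v_k=a^Tx_k$ we have

$$\omega_k=c\{(v_k)_+v_{k+1}-(v_{k+1})_+v_k\}.$$

By Lemma 3.4, the $v_k$ must alternate strictly in sign. But if $v_k>0>v_{k+1}$, then $\omega_k<0$ and $a^T(g_k-g_{k+1})>0$. The same lemma gives $v_{k+2}<0$, a contradiction.

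(b) It suffices to treat (1.3) on $\mathbf R^3$. Additional coordinates can be set to zero with a block diagonal $B_0$. By homogeneity, the run can be scaled into the neighborhood where (1.3) is valid. By convexity, its searches are then exact for $\Phi$ as well.

We first construct initial stages. Fix a small $\varepsilon$, and take $(\sigma,\gamma)=(\sigma_*,\gamma_*)$ and $\rho=c\sigma\varepsilon$. Choose unit vectors $e,z$ with

$$a^Te=-\sigma,\qquad a^Tz=\varepsilon,\qquad e^Tz=\rho,$$

and put $x=\rho e$. For $t\in J$ and small $\mu$, let $\zeta(\mu)$ be the unit vector near $-z$ with $a^T\zeta=t\varepsilon$ and $e^T\zeta=\mu$. The equation

$$\mu=c\sigma\varepsilon\left(t+\frac{1+ct^2\varepsilon^2}{y_0^T\zeta(\mu)}\right)$$

has a solution depending continuously on $t$, since its right side is $O(\varepsilon)$ with derivative $O(\varepsilon)$. Define $\|z'\|$ by the second equation of (3.7). All three equations of (3.7) then hold.

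Let $H\succ0$ be the form with matrix $\operatorname{diag}(y_0^Ts_0,\ y_1^Ts_1,\ \gamma)$ in the basis $y_0,x,\nu$. Then $Hy_0=s_0$ and $Hx=-s_1$. The run started at $x$ with this inverse matrix moves to $z'$, and every relation used in Lemmas 3.9 and 3.10 holds.

We now vary the initial $t$. Suppose the first $j$ stages exist on a closed interval of initial values, and the parameter $t$ of the last stage maps that interval onto $J$. The next parameter $t'$ is continuous on the interval. By Lemma 3.10(a), it maps some closed subinterval onto $J$.

On that subinterval, Lemma 3.10(b) supplies another stage. Indeed, $\varepsilon$ is multiplied by at most $\frac34$ per stage, so the total drift of $(\sigma,\gamma)$ is bounded by a constant times the initial $\varepsilon$. The pair therefore stays in $W$. Any point in the intersection of the nested intervals gives infinitely many stages. ∎

### Unit Steps

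We now take $\lambda_k=1$ and consider (1.3) on $\mathbf R^2$ with $a=(1,0)^T$.

**LEMMA 3.12.** *Let $x=\|x\|e\ne0$ and $B=I+cG$, with $G$ in a bounded set of symmetric matrices. Put*

$$r=Ge-(a^Te)_+a,\qquad G^+=G-re^T-er^T+(r^Te)ee^T.\tag{3.12}$$

*As $c\to0$, a unit BFGS step gives, uniformly,*

$$x^+=c\|x\|(r+O(c)),\qquad B^+=I+c(G^+ +O(c)).$$

*For small $c$ this step satisfies (2.3).*

*Proof.* Take $\|x\|=1$. Then $x^+=cB^{-1}r$, so

$$s=-e+O(c),\qquad Bs=s-cGe+O(c^2),\qquad y=s-c(a^Te)_+a+O(c^2).$$

Substitution in (2.1) gives the formula for $B^+$. The decrease in $f$ is $\frac12+O(c)$. The slopes along $s$ at the two ends of the step are $-1+O(c)$ and $O(c)$. These imply (2.3). ∎

Note that $G^+e=(a^Te)_+a$, while the quadratic form on $e^\perp$ is unchanged. These two properties determine $G^+$.

**THEOREM 3.13.** *Given the constants in (2.3), there are $c_0>0$ and $C>1$, with $Cc_0<1$, for which the following holds. Suppose $n\ge2$ and (1.1) has exactly one degenerate constraint, with jump $c<c_0$. Take $B_0=Q$. Then there are starting points arbitrarily near $x^*$ for which every unit BFGS step satisfies (2.3) and*

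$$\frac cC\le\frac{\|Q^{1/2}(x_{k+1}-x^*)\|}{\|Q^{1/2}(x_k-x^*)\|}\le Cc\qquad\text{for all }k.$$

*Proof.* As before, it suffices to treat (1.3), here on $\mathbf R^2$. We first follow four steps of the limiting map $(e,G)\mapsto(r/\|r\|,G^+)$. Start from

$$e_0=(p,q),\qquad G_0=\begin{pmatrix}1-\mu&v\\v&w\end{pmatrix},$$

where $p,q>0$ and $p^2+q^2=1$. With $t=q/p$, restrict the parameters to the box

$$1\le t\le\tfrac52,\qquad1\le\mu\le\tfrac{11}{10},\qquad-2\delta\le v\le\delta,\qquad|w|\le\tfrac\delta{10}.\tag{3.13}$$

Suppose first that $v=w=0$. Let $(p',q')$ be the positive unit vector with slope

$$t'=\frac{1-\mu q^4}{\mu q^3p}=\frac{(1+t^2)^2-\mu t^4}{\mu t^3}>0.$$

Put $d=(-q,p)^T$ and $d'=(p',-q')^T$. Direct use of (3.12) gives the following values, and every $r$ is nonzero.

| $k$ | $e_k$ | $G_k$ |
|---|---|---|
| 1 | $(-1,0)$ | $aa^T-\mu q^2dd^T$ |
| 2 | $(-q',-p')$ | $\operatorname{diag}(0,\,-\mu p^2q^2)$ |
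| 3 | $(0,1)$ | $-\mu p^2q^2q'^2\,d'd'^T$ |
| 4 | $(p',-q')$ | $\operatorname{diag}(-\mu p^2q^2p'^2q'^2,\,0)$ |

Reflection in the first axis is a symmetry of $f$. It returns the last row to the initial form, with parameters $t'$ and $\mu'=1+\mu p^2q^2p'^2q'^2$. We have $1<\mu'\le1+\mu/16$. Also $t'\ge29/11$ at $t=1$, and $t'\le108/125$ at $t=\frac52$. By continuity, for small $\delta$ the following hold throughout (3.13):

$$1<\mu'<\tfrac{11}{10},\qquad t'>\tfrac52\ \text{ if }t=1,\qquad t'<1\ \text{ if }t=\tfrac52.\tag{3.14}$$

It remains to control $v'$ and $w'$. In general $e_1$ is a positive multiple of $(-1,\eta)$, where

$$\eta=(v+wt)/\mu+O(\delta^2)\in[-2.3\delta,\ 1.3\delta].$$

Both $a^Te_1$ and $a^Te_2$ are negative. Hence $G_2e_1=0$, and $e_3$ is a multiple of $G_2e_2$. So $e_3$ is orthogonal to $e_1$ and is a positive multiple of $(\eta,1)$. The identity $G_4e_3=(a^Te_3)_+a$ gives, after reflection,

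$$v'=-\eta_+-(\mu'-1)\eta,\qquad w'=v'\eta.$$

Fixing $\delta$ small enough, we conclude that

$$-2\delta<v'<\delta,\qquad|w'|<\delta/10.\tag{3.15}$$

The box is compact and the inequalities (3.14) and (3.15) are strict. By Lemma 3.12, they also hold for four actual BFGS steps when $c$ is small.

Start with $\mu=1$ and $v=w=0$, that is, with $B_0=I$, and let $t$ range over $[1,\frac52]$. By (3.14), some closed subinterval is mapped onto $[1,\frac52]$ by $t'$. The other three parameters remain in their ranges. Repeating this choice gives nested intervals, and hence a run that returns to the box, up to reflection, every four steps.

Along this run $G$ is bounded, and $\|r\|$ is bounded above and away from zero. Lemma 3.12 gives both conclusions. ∎

The theorem applies, for instance, to $\min\{\frac12\|x\|^2 : x_1\ge0\}$ with $\alpha$ near one, since there $c=(1-\alpha)/\alpha$.

## 4. CONCLUSIONS

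With exact line searches, the BFGS matrix keeps almost all of its information when an iterate enters a new polyhedron. Each status change adds at most two iterations to the classical bound $n$. Restarting is therefore unnecessary for finite termination on nondegenerate problems.

Nondegeneracy itself cannot be dropped. In three or more variables, one degenerate constraint is enough to prevent termination. With two, superlinear convergence can fail on open sets of starting points and Hessians, and on the model problem it fails for every conjugate direction method. With unit Wolfe steps, one degenerate constraint can already prevent superlinear convergence.

### Directions of Future Research

The runs constructed in Theorem 3.11(b) are infinite but superlinear, since the norm ratios in a stage are $O(\varepsilon)$. We have not determined whether exact line searches always give superlinear convergence when $n\ge3$ and only one constraint is degenerate.

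Theorem 3.13 requires a small jump and produces particular starting points. It remains open whether its conclusion holds for every jump, or on a set of starting points of positive measure.
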